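# Global Convergence of Hebbian-like Learning at Small Gain for Symmetric or Symmetrized Independent Components

Claude

*Autonomous unpublished manuscript*

Hyvärinen and Oja showed that an independent component is a locally stable point of a non-linear Hebbian-like rule whenever a certain generalized moment is non-zero. We prove a global theorem for learning functions $f(\lambda y)$ with a small gain $\lambda$. For $f=\tanh$ it covers all symmetric non-Gaussian components of finite variance, including those of zero or infinite kurtosis: every component is stable, and the averaged rule finds one from almost every initial point. The admissible gain depends on the distributions of the components, but not on their number. Asymmetric components are covered by differencing the data. With differenced i.i.d. data, suitable learning rates and a sign estimate refreshed in blocks, the on-line rule converges almost surely from every initial point. We also characterize exactly the smooth learning functions for which global convergence at small gain holds and survives small perturbations. The popular Gaussian non-linearity can fail at arbitrarily small gains.

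**Key words:** Independent Component Analysis, Hebbian learning, global convergence, spurious extrema, heavy tails.

## 1 Introduction

### 1.1 The ICA Model

In Independent Component Analysis (ICA) one observes

$$\mathbf x=\mathbf A\mathbf s,\tag{1}$$

where the independent components (ICs) $s_1,\dots,s_n$, $n\ge2$, have zero mean and unit variance. As in [9], the data is taken to be whitened, so $\mathbf A$ is orthogonal. If $\mathbf a_i$ is its $i$-th column, then $\mathbf a_i^T\mathbf x=s_i$, and the task of a single neuron is to find one of the vectors $\pm\mathbf a_i$.

We work with symmetric ICs. Any model can be brought to this form by replacing $\mathbf x$ with

$$\tilde{\mathbf x}=(\mathbf x-\mathbf x')/\sqrt2,\tag{2}$$

where $\mathbf x'$ is an independent observation. This standard device (see, e.g., [11]) preserves $\mathbf A$ and whiteness. It also preserves non-Gaussianity, since by Cramér's theorem [4] a sum of independent variables is Gaussian only if each term is.

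### 1.2 Local and Global Convergence of Hebbian-like Rules

Let $F$ be even, $f=F'$, and $\lambda>0$. For a unit vector $\mathbf w$ put $Y=\lambda\mathbf w^T\mathbf x$ and

$$H(\mathbf w)=E\{F(Y)\},\qquad c(\mathbf w)=E\{Yf(Y)-\lambda^2f'(Y)\}.$$

Hyvärinen and Oja [9] studied the rule

$$\Delta\mathbf w\propto\sigma\,\mathbf xf(Y),\quad\text{normalize }\mathbf w,\tag{3}$$

with $\sigma=\pm1$. Their theorem, applied to $F(\lambda\,\cdot)$, says that $\pm\mathbf a_i$ is a local maximum of $H$ if $c(\mathbf a_i)>0$ and a local minimum if $c(\mathbf a_i)<0$. Their universal rule therefore takes for $\sigma$ the sign of an estimate of $c(\mathbf w)$.

That theorem is silent when $c(\mathbf a_i)=0$, and it does not exclude stable points that are mixtures. It was conjectured in [9] that simple learning functions converge globally, or at least that a suitable function can shape the basins of attraction.

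We close both gaps for symmetric or symmetrized ICs. It suffices to use tanh and lower the gain. No assumption on higher moments, kurtosis or the shape of the distributions is needed.

Section 2 reviews earlier work, and Section 3 states the convergence theorems. Section 4 characterizes the learning functions that work. Examples and conclusions follow in Sections 5 and 6, and the proofs are in the Appendices.

## 2 Cumulants vs. Non-linearities of Small Gain

Kurtosis has no spurious stable points when the ICs have finite, non-zero kurtoses [5], and its on-line version has been analyzed for light-tailed data [13]. Belkin, Rademacher and Voss [1] explained the absence of spurious points by convexity in the squared coordinates, an idea that we use. Their theory concerns contrasts that are sums of functions of single coordinates, as cumulants are. Kumar et al. [11] use the logarithm of the characteristic function, which needs only two moments, but their global result assumes a sign condition on a third derivative for each source.

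For contrasts of the form $E\{F(Y)\}$, spurious optima have been excluded under shape conditions on the densities [2,15]. Without such conditions, Wei [19] exhibited spurious solutions for tanh and for the Gaussian non-linearity at a fixed gain. Even local stability for all sources requires a tunable parameter [14]. Among recent works, [6] treats local stability, and [10,12] identify the global maximizers of Wasserstein contrasts.

It is folklore that a smooth even contrast resembles kurtosis at small gain. For a fixed number of ICs with finite, non-zero kurtoses, a perturbation argument can be based on this. In general, however, there is no non-degenerate limit to perturb. Different ICs appear at different powers of $\lambda$, and a heavy-tailed IC need not follow any power law. We therefore estimate each IC on its own scale, and bound the interactions between ICs in terms of these scales. With heavy tails the outcome depends on the whole graph of $f$, however small the gain.

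## 3 Globally Convergent Hebbian-like Learning

### 3.1 Suitable Learning Functions

Throughout, $f$ is *regular*: it is odd and smooth, each of $f',f'',\dots$ is bounded, and so are $yf''(y)$ and $y^2f'''(y)$.

The *order* of a symmetric non-Gaussian variable $s$ of unit variance is the least $k$ such that

$$E\{s^{2k}\}\ne(2k-1)!!,$$

where the left side may be infinite. Such a $k\ge2$ exists, because the Gaussian distribution is determined by its moments.

Let $q_k$ be the Taylor polynomial of $f$ at 0 of degree $2k-3$, and put $\phi_k(y)=(f(y)-q_k(y))/y$. Let

$$\vartheta_2(y)=\min(y^2,y^{-2}),\qquad \vartheta_k(y)=\min(y^{2k-2},y^{2k-4})\quad(k\ge3).$$

Our condition on $f$ is

$$\inf_{y>0}\ |y\phi_k'(y)|/\vartheta_k(y)>0.\tag{C$_k$}$$

Letting $y\to0$ shows that it implies $f^{(2k-1)}(0)\neq0$.

We say that $f$ is *suited* to a variable $s$ of order $k$ if either (C$_k$) holds, or $E\{s^{2k}\}<\infty$ and $f^{(2k-1)}(0)\ne0$. In both cases we define the *sign* of $s$ as

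$$\sigma(s)=\operatorname{sign}\big[f^{(2k-1)}(0)\,\big(E\{s^{2k}\}-(2k-1)!!\big)\big].$$

To check (C$_k$), write $f(y)=y\Psi(y^2)$, and suppose that none of $\Psi',\Psi'',\dots$ has a zero on $[0,\infty)$. For $k\ge3$, Taylor's theorem gives

$$y\phi_k'(y)=2y^{2k-2}\Psi^{(k-1)}(\xi)/(k-2)!\qquad\text{for some }\xi\in[0,y^2].$$

Moreover, $y\phi_k'$ differs from the bounded function $f'-f/y$ by a polynomial of exact degree $2k-4$. Hence (C$_k$) holds for all $k\ge3$. Condition (C$_2$) says that $(1+v)^2|\Psi'(v)|$ is bounded away from zero. Since

$$\frac{\tanh y}{y}=\sum_{j\ge0}\frac{2}{y^2+\pi^2(j+\frac12)^2},$$

*tanh is suited to every symmetric non-Gaussian variable of unit variance*. So is $y/(1+y^2)$. The function $ye^{-y^2/2}$ is suited to all those with a finite fourth moment.

### 3.2 The Averaged One-unit Rule

The averaged form of the universal rule is

$$\dot{\mathbf w}=\operatorname{sign}(c(\mathbf w))\,\mathbf b(\mathbf w),\qquad \mathbf b(\mathbf w)=(\mathbf I-\mathbf w\mathbf w^T)E\{\mathbf xf(Y)\}.\tag{4}$$

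Here $\lambda\mathbf b$ is the gradient of $H$ on the unit sphere.

**Theorem 1.** *Let $f$ be regular. To each $s$ to which $f$ is suited one can assign a number $\lambda(s)>0$, depending only on $f$ and the distribution of $s$, with the following property. Suppose that the ICs in (1) are symmetric, that at least one is non-Gaussian, and that for each non-Gaussian $s_i$ the function $f$ is suited to $s_i$ and $\lambda\le\lambda(s_i)$. Then:*

*(i) For every non-Gaussian IC, $c(\pm\mathbf a_i)$ is non-zero and has the sign $\sigma(s_i)$.*

*(ii) If some non-Gaussian IC has sign $+1$ (resp. $-1$), then the local maxima (resp. minima) of $H$ on the unit sphere are exactly the vectors $\pm\mathbf a_i$ of the non-Gaussian ICs of that sign.*

*(iii) The vectors $\pm\mathbf a_i$ of all non-Gaussian ICs are asymptotically stable for (4). From almost every initial point, the sign in (4) never changes and $\mathbf w$ converges to one of these vectors.*

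The proof is in Appendix A. Any number of ICs may be Gaussian. Each threshold belongs to a single distribution, so the gain need not decrease with $n$.

### 3.3 The On-line Universal Rule

Take $\mu_t=t^{-0.9}$ and $\nu_t=t^{-0.6}$. With $Y_t=\lambda\mathbf w_t^T\mathbf x_t$, let

$$\mathbf w_{t+1}=\frac{\mathbf w_t+\mu_t\sigma_t\mathbf x_tf(Y_t)}{\|\mathbf w_t+\mu_t\sigma_t\mathbf x_tf(Y_t)\|},\qquad c_{t+1}=c_t+\nu_t\big[Y_tf(Y_t)-\lambda^2f'(Y_t)-c_t\big].\tag{5}$$

If the denominator vanishes, $\mathbf w$ is left unchanged. Unlike in [9], the sign is refreshed in blocks. Put $t_1=1$, let $t_{j+1}$ be the least integer with $\sum_{t_j\le t<t_{j+1}}\mu_t\ge1$, and set $\sigma_t=\operatorname{sign}(c_{t_j})$ for $t_j\le t<t_{j+1}$, with $\operatorname{sign}(0)=1$.

**Theorem 2.** *In the setting of Theorem 1, assume that no IC is Gaussian, that at most one is binary ($s_i=\pm1$), and that $f$ is bounded and vanishes only at 0. Let the $\mathbf x_t$ be independent observations of $\mathbf x$. Then for every unit vector $\mathbf w_1$ and every $c_1$, the sequence $\mathbf w_t$ converges almost surely to one of the $\pm\mathbf a_i$.*

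The proof is in Appendix B. The restriction on binary ICs is necessary: if $s_1,s_2$ are binary and $\mathbf w_1\propto\mathbf a_1+\mathbf a_2$, the iterates never leave that line. A differenced IC has a non-negative characteristic function, so it is never binary. This gives the following result.

**Corollary.** *Let the ICs be arbitrary non-Gaussian variables of unit variance, not necessarily symmetric. Feed (5) with independent differenced observations (2), and take $f=\tanh$. For every sufficiently small $\lambda$ and every initial state, $\mathbf w_t$ converges almost surely to one of the $\pm\mathbf a_i$.*

### 3.4 Several Components

Once some columns of $\mathbf A$ are known, the projection of the data on their orthogonal complement obeys (1) with the remaining ICs. The theorems therefore apply, with the same gain, at every stage of an exact deflation [5].

## 4 Discussion

### 4.1 Which learning functions converge globally?

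Call $f$ *reliable at order $k$* if, for every model whose ICs are symmetric and of order $k$, and for all sufficiently small $\lambda$, rule (4) converges to some $\pm\mathbf a_i$ from almost every initial point. A *perturbation* is an odd, smooth, compactly supported function $\delta$. Its size is

$$|\delta|_k=\max_{0\le m\le2k-1}\ \sup_y\,(1+|y|)^{m+1}|\delta^{(m)}(y)|.$$

**Theorem 3.** *Let $f$ be regular and $k\ge2$.*

*(i) If $\phi_k'$ takes both signs on $(0,\infty)$, then $f$ is not reliable at order $k$.*

*(ii) Condition (C$_k$) holds if and only if $f+\delta$ is reliable at order $k$ for all perturbations with $|\delta|_k$ sufficiently small.*

*(iii) The function $f(y)=ye^{-y^2/2}$ is not reliable at order 2.*

The proof is in Appendix C. Thus the two non-linearities used in the simulations of [9] differ in an essential way. At small gain, tanh handles all symmetric non-Gaussian ICs of finite variance, and the Gaussian non-linearity does not.

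### 4.2 The role of the gain

The threshold in Theorem 1 must depend on the distribution. Given $f$ and $\lambda$, multiply the Gaussian density by $1+q$, where $q\ne0$ is even, $|q|\le1$, and $q$ is orthogonal under the Gaussian weight to $1$, $y^2$ and $yf(\lambda y)-\lambda f'(\lambda y)$. The resulting IC is non-Gaussian, yet $c(\mathbf a_i)=0$.

We give no way of estimating the threshold from data, and no convergence rate. Learning may be slow at small gain. For large gains, the local theorem of [9] is not superseded.

## 5 Examples

For tanh we have $f'''(0)=-2$ and $f^{(5)}(0)=16$, which gives the following signs.

| IC (unit variance) | Order $k$ | $E\{s^{2k}\}$ | $\sigma(s)$ |
|---|---|---|---|
| Uniform | 2 | $9/5$ | $+1$ |
| Laplace | 2 | $6$ | $-1$ |
| Student, 3 degrees of freedom | 2 | $\infty$ | $-1$ |
| $0,\pm\sqrt3$ with probabilities $\frac23,\frac16,\frac16$ | 3 | $9$ | $-1$ |

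Kurtosis is infinite for the third IC and zero for the fourth. Nevertheless, by Theorems 1 and 2, one gain works for all mixtures of any number of ICs of these four kinds.

## 6 Conclusion

For symmetric or symmetrized ICs and a sufficiently small gain, the local theorem of Hyvärinen and Oja becomes global, and its non-degeneracy condition holds automatically. When all moments exist, any regular function with non-zero odd Taylor coefficients will do. Under finite variance alone, the conditions (C$_k$) describe exactly the functions that work robustly, and tanh is one of them.

## Appendix A: Proof of Theorem 1

### A.1 One component

Let $g$ denote a smooth function that is bounded together with each of its derivatives. Put $\|g\|_m=\max_{j\le m}\sup|g^{(j)}|$ and $\bar g(y)=\int_0^1g(\rho y)\,d\rho$. For a symmetric $s$ of unit variance and $u=z^2$, $z\ge0$, define

$$Pg(r)=E\{g(r+zs)\},\qquad Qg(r)=E\Big\{s^2\!\int_0^1g(r+\rho zs)\,d\rho\Big\},\qquad T=Q-P.$$

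Both $P$ and $Q$ are convolutions with symmetric probability measures; for $Q$ it is the zero-bias distribution [7] of $zs$. Such operators commute with each other and with differentiation, and do not increase $\|\cdot\|_m$. For Gaussian $s$, integration by parts gives $T=0$.

Write $T'=\partial T/\partial u$. For $u>0$, differentiation under the expectation gives $\partial_uPg=\frac12Qg''$ and

$$Tg(0)=E\{s^2\bar g(zs)-g(zs)\},\qquad 2uT'g(0)=E\{s^2(g-\bar g)(zs)-zs\,g'(zs)\}.\tag{6}$$

Now let $s$ have order $k$. Call it *heavy* if $E\{s^4\}=\infty$, in which case $k=2$. Put $\theta(y)=\min(y^{2k-2},y^{2k-4})$ and $\omega=E\{s^2\theta(zs)\}$. Define further

- $\ell=\omega/u$ and $p=0$, if $s$ is not heavy;
- $\ell=E\{\min(s^4,u^{-2})\}=E\{s^2\vartheta_2(zs)\}/u$ and $p=E\{s^2;|zs|>1\}$, if $s$ is heavy.

Constants $C$ depend only on $f$ and the distribution of $s$. For $0<u\le1$ we have $u^{k-1}/C\le\omega\le C$. As $u\downarrow0$, monotone convergence gives $\omega/u^{k-1}\uparrow E\{s^{2k}\}$, and $\ell\to\infty$ if $s$ is heavy. In all cases $\omega/\ell\to0$.

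**Lemma 1.** *(a) For $0<u\le1$, $\ \|Tg\|_0+u\|T'g\|_0\le C\omega\|g\|_{2k-2}$.*

*(b) For small $u>0$, the operator $S=T+pP$ satisfies $\|Sg'\|_0\le C\sqrt{u\ell}\,\|g\|_{2k-1}$.*

*(c) Let $f$ be suited to $s$, and let $\lambda$ be small enough, depending only on $f$ and $s$. Let $0<u\le\lambda^2$ and $g(y)=E\{f'(y+R)\}$, where $R$ is any symmetric variable with $E\{R^2\}\le\lambda^2$. Then*

$$\sigma(s)\,Tg(0)\ge\omega/C,\qquad\sigma(s)\,T'g(0)\ge\ell/C.$$

*Proof.* (a) By translation and symmetry it suffices to evaluate at 0 and take $g$ even. For $g=y^{2j}$, the right sides of (6) are $u^j(E\{s^{2j+2}\}/(2j+1)-E\{s^{2j}\})$ and $2j$ times this number. Both vanish for $j\le k-2$. So in (6) we may replace $g$ by the remainder $g_*$ left after subtracting its Taylor polynomial of degree $2k-4$.

By Taylor's theorem, $|g_*|$ and $|\bar g_*|$ are at most $C\|g\|_{2k-2}\,\theta$, and $|yg_*'(y)|\le C\|g\|_{2k-2}\,y^{2k-2}$. Hence, up to errors $O(u^{k-1}\|g\|_{2k-2})$,

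$$Tg(0)=E\{s^2\bar g_*(zs)\},\qquad 2uT'g(0)=E\{s^2(g_*-\bar g_*)(zs)\}.\tag{7}$$

This proves (a).

(b) If $s$ is not heavy, use (a) and $\omega\le C\sqrt\omega=C\sqrt{u\ell}$.

If $s$ is heavy, then $S=Q-(1-p)P$. By symmetry, the event $|zs|\le1$ contributes $(1-p)g'(r)+O(u\ell\|g\|_3)$ to $Qg'(r)$, and $Pg'(r)=g'(r)+O(u\|g\|_3)$. The event $|zs|>1$ contributes

$$z^{-1}E\{s\,(g(r+zs)-g(r));\,|zs|>1\}.$$

This event has probability at most $u^2\ell$, so by Cauchy–Schwarz its contribution is at most $2\|g\|_0\sqrt{u\ell}$. Finally, $u\le u\ell\le1$ for small $u$.

(c) First let $R=0$. Then $\bar g_*=\phi_k$ and $g_*-\bar g_*=y\phi_k'$.

If $E\{s^{2k}\}<\infty$, dominated convergence in (6), applied to $g_*$, gives

$$\frac{Tf'(0)}{u^{k-1}}\to\frac{f^{(2k-1)}(0)}{(2k-1)!}\big(E\{s^{2k}\}-(2k-1)!!\big)\neq0,$$

and $uT'f'(0)/u^{k-1}$ tends to $k-1$ times this limit. Since $\omega\le Cu^{k-1}$, both bounds follow.

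If $E\{s^{2k}\}=\infty$, then (C$_k$) and continuity give $\sigma(s)y\phi_k'\ge\vartheta_k/C$. Dividing by $y$ and integrating gives $\sigma(s)\phi_k\ge\theta/C$. The errors in (7) are $o(\omega)$ and $o(u\ell)$, so both bounds follow again.

For general $R$, the even function $d=g-f'$ satisfies $\|d\|_m\le\frac12\lambda^2\|f'\|_{m+2}$. By (a), it changes $Tg(0)$ and $uT'g(0)$ by at most $C\lambda^2\omega$. This settles everything except the bound on $T'$ for heavy $s$. For that we show

$$|d-\bar d|\le C\lambda^2\vartheta_2.\tag{8}$$

For $|y|\le1$ this follows from $d'(0)=0$ and $\|d''\|_0\le C\lambda^2$. For $|y|>1$, use

$$d(y)=\tfrac12E\{f'(y+R)+f'(y-R)-2f'(y)\},$$
$$y\bar d(y)=\tfrac12E\{f(y+R)+f(y-R)-2f(y)\}.$$

If $|R|\le|y|/2$, the decay of $f'''$ and $f''$ bounds the two second differences by $CR^2/y^2$ and $CR^2/|y|$. If $|R|>|y|/2$, the same bounds hold because $f'$ is bounded. This proves (8). By (6), $|uT'd(0)|\le C\lambda^2(u\ell+u)$, which suffices for small $\lambda$. ∎

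### A.2 Several components

Put $\mathbf z=\lambda\mathbf A^T\mathbf w$ and $u_i=z_i^2$, so that $Y=\mathbf z^T\mathbf s$ and $\sum u_i=\lambda^2$. By dominated convergence, $H$ is $C^2$ and $c$ is $C^1$ in $\mathbf z$. By symmetry, both depend only on $\mathbf u$. Write $H=h(\mathbf u)$.

A subscript $i$ refers to $s_i$ and $u_i$. Let $\Pi_i=\prod_{l\ne i}P_l$ and $\Pi_{ij}=\prod_{l\ne i,j}P_l$. Put $\kappa=E\{f'(Y)\}$ and $D_i=T_i\Pi_if'(0)$. Since $E\{s_if(Y)\}=z_iQ_i\Pi_if'(0)$, we get

$$\frac{\partial H}{\partial z_i}=z_i(\kappa+D_i),\qquad c=\sum_iu_iD_i.\tag{9}$$

The flow $\dot{\mathbf w}=\sigma\mathbf b(\mathbf w)$ thus reads

$$\dot z_i=\sigma\lambda z_i(D_i-c/\lambda^2).\tag{10}$$

In particular, it preserves the support $I=\{i:u_i>0\}$.

We call the set of $\mathbf u$ with a given support a *face*. Its tangent vectors $\mathbf v$ are supported on $I$ and satisfy $\sum v_i=0$. For distinct $i,j\in I$ put

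$$M_i=T_i'\Pi_if'(0)-\tfrac12T_i\Pi_if'''(0),\qquad K_{ij}=T_iT_j\Pi_{ij}f'''(0).$$

As $Q_j=P_j+T_j$, we have $2\,\partial D_i/\partial u_j=T_i\Pi_if'''(0)+K_{ij}$. Using $\sum_{j\ne i}v_j=-v_i$, we obtain

$$2\partial_{\mathbf v}h=\sum_iv_iD_i,\qquad\partial_{\mathbf v}D_i=M_iv_i+\tfrac12\sum_{j\ne i}K_{ij}v_j.\tag{11}$$

For Gaussian $s_i$, the numbers $D_i$, $M_i$ and $K_{ij}$ vanish. For non-Gaussian $s_i$ with $i\in I$ and small $\lambda$, Lemma 1(a,c) and $\omega_i/\ell_i\to0$ give

$$\sigma(s_i)D_i\ge\omega_i/C_i,\qquad\sigma(s_i)M_i\ge\ell_i/C_i,\qquad|K_{ij}|\le C_i\omega_i.\tag{12}$$

The last bound uses $\|T_jg\|_0\le2\|g\|_0$.

Applying Lemma 1(b) once and twice gives, for non-Gaussian ICs,

$$\|S_if'''\|_0\le\beta_i,\qquad\|S_iS_jf'''\|_0\le\beta_i\beta_j,\qquad\text{where }\beta_i=C_i\sqrt{u_i\ell_i}.$$

The constant factorizes because $\|f'\|_{2k_i+2k_j-2}\le(1+\|f'\|_{4k_i})(1+\|f'\|_{4k_j})$.

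Let $B_0=|f'''(0)|/2$ if this is non-zero, and $B_0=1$ otherwise. Choose $\lambda(s_i)$ so small that, for $\lambda\le\lambda(s_i)$ and $0<u_i\le\lambda^2$, the preceding bounds hold, $\lambda^2\|f^{(5)}\|_0\le2B_0$, and

$$\lambda^2|K_{ij}|\le|D_i|,\qquad10\|f'''\|_0\,p_i\le|M_i|,\qquad2(1+B_0^{-1})\beta_i^2\le|M_i|u_i/\lambda^2.\tag{13}$$

This is possible by (12), and because $p_i=0$ unless $s_i$ is heavy, in which case $\ell_i\to\infty$. The choice involves only $f$ and the distribution of $s_i$.

**Lemma 2.** *If all ICs in $I$ are non-Gaussian of the same sign $\sigma$, then $\sigma\partial_{\mathbf v}^2h>0$ throughout that face, for all tangent $\mathbf v\ne0$.*

*Proof.* Put $B=E\{f'''(Y)\}$, $\eta_i=S_i\Pi_if'''(0)$, $W=\sum p_iv_i$ and $X=\sum\beta_i|v_i|$. Substituting $T_i=S_i-p_iP_i$ gives

$$\sum_{i\ne j}K_{ij}v_iv_j=BW^2-2W\sum_i\eta_iv_i-\sum_i(Bp_i^2-2p_i\eta_i)v_i^2+\sum_{i\ne j}v_iv_j\,S_iS_j\Pi_{ij}f'''(0).$$

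If $I$ contains no heavy IC, then $W=0$. Otherwise $\sigma=\operatorname{sign}f'''(0)$, and $|B-f'''(0)|\le B_0$ gives $\sigma B\ge B_0$. In either case, $\sigma$ times the first two terms is at least $-X^2/B_0$.

Since $|\eta_i|\le2\|f'''\|_0$, the third term has modulus at most $5\|f'''\|_0\sum p_iv_i^2$. The last has modulus at most $X^2$. By Cauchy–Schwarz, (13) and $\sum u_i=\lambda^2$,

$$(1+B_0^{-1})X^2\le\tfrac12\sum_i|M_i|v_i^2.$$

Altogether, $\sigma\sum_{i\ne j}K_{ij}v_iv_j\ge-\sum|M_i|v_i^2$. Now (11) yields $2\sigma\partial_{\mathbf v}^2h\ge\frac12\sum|M_i|v_i^2>0$. ∎

**Lemma 3.** *If $c(\mathbf w)=0$ and the support contains a non-Gaussian IC, then $\nabla c^T\mathbf b>0$ at $\mathbf w$.*

*Proof.* At such a point, (10) with $\sigma=1$ gives $\dot{\mathbf u}=2\lambda\mathbf v$, where $v_i=u_iD_i$. By (9) and (11),

$$\partial_{\mathbf v}c=\sum_iu_iD_i^2+\sum_iu_i^2M_iD_i+\tfrac12\sum_{i\ne j}u_iK_{ij}u_jD_j.$$

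The second sum is non-negative by (12). Since $\lambda^2|K_{ij}|=\lambda^2|K_{ji}|\le|D_j|$, the last term has modulus at most $\frac12\sum u_jD_j^2$. The first sum is positive by (12). ∎

### A.3 Completion of the proof

Part (i) follows from (9) and (12).

By (10), a point is critical if and only if $D_i=c/\lambda^2$ for all $i\in I$. So either all ICs in $I$ are Gaussian, or all are non-Gaussian of the sign $\sigma=\operatorname{sign}c$. By Lemma 2, each face contains at most one critical $\mathbf u$ of the second kind. Hence there are finitely many critical points of that kind.

At such a point, the Hessian of $H$ on the sphere $\|\mathbf z\|=\lambda$ is the tangential part of

$$E\{\mathbf s\mathbf s^Tf'(Y)\}-(\kappa+c/\lambda^2)\mathbf I.$$

By independence, each coordinate direction $j\notin I$ is an eigenvector with eigenvalue $-c/\lambda^2$. On the tangent vectors supported on $I$, the Hessian is definite of sign $\sigma$ by Lemma 2, since $\mathbf u$ provides local coordinates on that subsphere. The point is therefore a non-degenerate critical point of $\sigma H$. Its unstable space under the flow $\sigma\mathbf b$ consists of the tangent vectors supported on $I$, and it is a local maximum of $\sigma H$ exactly when $|I|=1$.

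For (ii), let $s_j$ have sign $\sigma$. Two kinds of critical points remain to be excluded as maxima of $\sigma H$. If the support has sign $-\sigma$, the Hessian of $\sigma H$ is positive in direction $j$. If the support is Gaussian, then moving mass from it to $u_j$ strictly increases $\sigma h$, by (11) and (12). This proves (ii).

For (iii), asymptotic stability has just been shown. By Lemma 3, the set $\{c=0\}$ is a $C^1$ hypersurface outside the subsphere of Gaussian support, so it has measure zero. Start outside this set, and let $\sigma=\operatorname{sign}c$. At a first zero of $c$ along the flow $\sigma\mathbf b$, the derivative of $\sigma c$ would be $\nabla c^T\mathbf b>0$, which is impossible. So the sign never changes.

By (10), the total Gaussian mass in $\mathbf u$ is then non-increasing, and it starts below $\lambda^2$. The limit set of a gradient trajectory is connected and consists of critical points. Here it must therefore be a single critical point of the second kind. If $|I|\ge2$, this point is hyperbolic and has an unstable direction. By the stable manifold theorem for $C^1$ vector fields [8], the points attracted to it lie in countably many submanifolds of positive codimension, a null set. ∎

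## Appendix B: Proof of Theorem 2

Constants may now depend on the whole model. Since $f$ is bounded,

$$\mathbf w_{t+1}=\mathbf w_t+\mu_t\sigma_t\big[\mathbf b(\mathbf w_t)+\boldsymbol\epsilon(\mathbf w_t,\mathbf x_t)\big]+O(\mu_t^2\|\mathbf x_t\|^2),\tag{14}$$

where $\boldsymbol\epsilon(\mathbf w,\mathbf x)=(\mathbf I-\mathbf w\mathbf w^T)\mathbf xf(Y)-\mathbf b(\mathbf w)$ has zero mean and bounded variance. Also $\|\mathbf w_{t+1}-\mathbf w_t\|\le C\mu_t\|\mathbf x_t\|$.

As $\sum\mu_t^2<\infty$, the noise terms and the remainders in (14) form almost surely convergent series. By Gronwall's inequality, the iterates in block $j$ follow the flow $\sigma_{t_j}\mathbf b$ started at $\mathbf w_{t_j}$, for a time between 1 and 2, with an error tending to zero.

**Step 1: the sign becomes constant.** Put $e_t=c_t-c(\mathbf w_t)$. Then $e_{t+1}$ is the sum of $(1-\nu_t)e_t$, a martingale difference of conditional variance $O(\nu_t^2)$, and a term $O(\mu_t\|\mathbf x_t\|)$. Using $(a+b)^2\le(1+\nu_t)a^2+(1+\nu_t^{-1})b^2$, we get

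$$E\{e_{t+1}^2\mid\text{past}\}\le(1-\nu_t)e_t^2+C(\nu_t^2+\mu_t^2/\nu_t).$$

The last term is summable. By supermartingale convergence [18], almost surely $e_t^2$ converges and $\sum\nu_te_t^2<\infty$. Hence $e_t\to0$.

No IC is Gaussian, so Lemma 3 and compactness give $\gamma>0$ such that $\nabla c^T\mathbf b\ge\gamma$ wherever $|c|\le\gamma$. A trajectory of $\sigma\mathbf b$ that starts with $\sigma c\ge-\gamma/4$ thus has $\sigma c\ge3\gamma/4$ from time 1 on. For large $j$ we have $\sigma_{t_j}c(\mathbf w_{t_j})\ge-|e_{t_j}|\ge-\gamma/4$. It follows that $\sigma_{t_j}c(\mathbf w_{t_{j+1}})\ge\gamma/2$, and so $\sigma_{t_{j+1}}=\sigma_{t_j}$. Call the final sign $\sigma$.

**Step 2: convergence to a critical point.** By (14), the increment of $H(\mathbf w_t)$ is $\lambda\mu_t\sigma_t\|\mathbf b(\mathbf w_t)\|^2$ plus a term of an almost surely convergent series. Hence $\sum\mu_t\|\mathbf b(\mathbf w_t)\|^2<\infty$.

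Over a late stretch with total learning rate $\tau$, the iterates move by at most $C\tau+o(1)$. So $\|\mathbf b(\mathbf w_t)\|$ cannot exceed a positive level infinitely often, and $\mathbf b(\mathbf w_t)\to0$. There are finitely many critical points, and the steps tend to zero. Thus $\mathbf w_t$ converges to a critical point $\mathbf w^*$ with $\sigma c(\mathbf w^*)>0$.

Fix such a pair $(\mathbf w^*,\sigma)$ with $|I|\ge2$. We must show that it occurs with probability zero.

**Step 3: the noise excites an unstable direction.** Let $\mathbf J$ be the Jacobian of $\sigma\mathbf b$ on the tangent space at $\mathbf w^*$. By A.3 it is symmetric and invertible. We claim that $\mathbf e^T\boldsymbol\epsilon(\mathbf w^*,\mathbf x)=\mathbf e^T\mathbf x\,f(Y)$ has positive variance for some unit eigenvector $\mathbf e$ with positive eigenvalue.

Otherwise, every point in the support of $(s_i)_{i\in I}$ is parallel or orthogonal to $(z_i)_{i\in I}$. That support is a product of symmetric sets, so it contains a point whose coordinates have the signs of the $z_i$. This point must be parallel to $\mathbf z$. Reversing any one coordinate gives a point that is not parallel, hence orthogonal, which forces $2z_i^2=\lambda^2$ for all $i\in I$. So $I=\{i,j\}$ and $|s_i|=|s_j|$ almost surely. By independence both ICs are binary, contrary to assumption.

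**Step 4: the point is avoided.** Results of this type go back to [16,3]; see also [17]. We give a direct argument for our $C^1$ field, solving the unstable part backwards in the spirit of [3].

Let $\boldsymbol\xi(\mathbf w)$ be the projection of $\mathbf w$ on the tangent space at $\mathbf w^*$. For small $\eta>0$, choose a neighbourhood $U$ of $\mathbf w^*$ in which the projection of $\sigma\mathbf b$ differs from $\mathbf J\boldsymbol\xi$ by at most $\eta\|\boldsymbol\xi\|$, and

$$E\|\boldsymbol\epsilon(\mathbf w,\mathbf x)-\boldsymbol\epsilon(\mathbf w^*,\mathbf x)\|^2\le\eta^2.$$

For large $N$, let $\Gamma_N$ be the event that $\mathbf w_t\in U$ and $\sigma_t=\sigma$ for all $t\ge N$. Constants below do not depend on $\eta$ or $N$.

Let $\hat{\boldsymbol\epsilon}_t$ be the projection of $\sigma\boldsymbol\epsilon(\mathbf w_t,\mathbf x_t)$, with $\mathbf w_t$ replaced by $\mathbf w^*$ when $\mathbf w_t\notin U$. These are martingale differences. On $\Gamma_N$, for $t\geq N$,

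$$\boldsymbol\xi_{t+1}=(\mathbf I+\mu_t\mathbf J)\boldsymbol\xi_t+\mu_t\hat{\boldsymbol\epsilon}_t+\mathbf r_t,\qquad\|\mathbf r_t\|\le\eta\mu_t\|\boldsymbol\xi_t\|+C\mu_t^2\|\mathbf x_t\|^2.$$

Solve this recursion forwards from $N$ along the eigenvectors with negative eigenvalues. Along an eigenvector $\mathbf e$ with eigenvalue $\beta>0$, boundedness of $\boldsymbol\xi_t$ gives instead

$$\mathbf e^T\boldsymbol\xi_t=-\sum_{j\ge t}G_{tj}\,\mathbf e^T(\mu_j\hat{\boldsymbol\epsilon}_j+\mathbf r_j),\qquad G_{tj}=\prod_{l=t}^j(1+\beta\mu_l)^{-1}.\tag{15}$$

Put $\tau_t=\sum_{l<t}\mu_l$. In both cases the coefficient of the $j$-th term is at most $Ce^{-2\alpha|\tau_t-\tau_j|}$, with $\alpha>0$ depending only on $\mathbf J$. For large $N$ and $t,j\ge N$ we also have

$$\mu_j/\mu_t\le e^{\alpha|\tau_t-\tau_j|},\qquad\sum_j\mu_je^{-\alpha|\tau_t-\tau_j|}\le C.$$

The martingale sums therefore have $L^2$ norm $O(\sqrt{\mu_t})$. So $m_t=E\{\|\boldsymbol\xi_t\|;\Gamma_N\}$ satisfies

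$$m_t\le C\chi_t+C\eta\sum_{j\ge N}\mu_je^{-2\alpha|\tau_t-\tau_j|}m_j,\qquad\chi_t=\sqrt{\mu_t}+e^{-\alpha(\tau_t-\tau_N)}.$$

For small $\eta$, the linear operator on the right maps $\chi$ to at most $\chi/2$, and the constant 1 to at most $1/2$. Since $m$ is bounded, iteration gives $m_t\le2C\chi_t$. Hence $m_t\le C\sqrt{\mu_t}$ for large $t$.

Now take $\mathbf e$ from Step 3, and put $Z_t=\sigma\sum_{j\ge t}G_{tj}\mu_j\mathbf e^T\boldsymbol\epsilon(\mathbf w^*,\mathbf x_j)$. By (15) and the choice of $U$,

$$E\{|\mathbf e^T\boldsymbol\xi_t+Z_t|;\Gamma_N\}\le C\eta\sqrt{\mu_t}\qquad\text{for large }t.$$

The variable $Z_t$ is independent of $\boldsymbol\xi_t$. It is a weighted sum of i.i.d. variables, with variance at least $\mu_t/C$ and weights at most $\mu_t$. By Lindeberg's theorem it is asymptotically Gaussian after normalization. Markov's inequality now gives

$$\Pr(\Gamma_N)\le C\sqrt\eta+\limsup_{t\to\infty}\,\sup_r\Pr\big(|Z_t-r|\le\sqrt{\eta\mu_t}\big)\le C\sqrt\eta.$$

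The events $\Gamma_N$ increase, and their union contains the event of convergence to $\mathbf w^*$ with final sign $\sigma$. Since $\eta$ is arbitrary, that event is null. ∎

## Appendix C: Proof of Theorem 3

We use Lemma 1(a) and the identities (6), (7) and (9)–(11). None of them requires $f$ to be suited to the ICs.

**(i)** There is $y_0>0$ with $\phi_k(y_0)\phi_k'(y_0)<0$. Otherwise $|\phi_k|$ would be non-decreasing from $\phi_k(0)=0$, and $\phi_k$ would be monotone.

Put $r_j=2^{j^3}$, and give the pair $\pm r_j$ total probability $\varepsilon r_j^{2-2k}/j!$, split equally. Place the remaining mass symmetrically on the nodes of the $2k$-point Gauss–Hermite rule, so that the moments of orders $0,2,\dots,2k-2$ are Gaussian. This is an invertible Vandermonde system. Its solution is positive at $\varepsilon=0$, hence for small $\varepsilon>0$. The resulting distribution has $E\{s^{2k}\}=\infty$, so it has order $k$.

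Take two ICs with this distribution, and let $\lambda=\sqrt2\,y_0/r_j$. The point $z_1=z_2=z=y_0/r_j$ is critical by symmetry. Put $\Delta_j=\varepsilon r_j^{4-2k}/j!$. The contributions to $\omega=E\{s^2\theta(zs)\}$ are:

- $\Delta_j\theta(y_0)$ from the atoms $\pm r_j$;
- $O(\Delta_j/j)$ from the larger atoms;
- $O(r_{j-1}^2r_j^{2-2k})=o(\Delta_j)$ from all the others.

Also $u^{k-1}=o(\Delta_j)$. By Lemma 1(a), replacing $\Pi_if'$ with $f'$ causes errors $O(\lambda^2\omega)$. So (7) gives

$$D_i=\Delta_j(\phi_k(y_0)+o(1)),\qquad2uM_i=\Delta_j(y_0\phi_k'(y_0)+o(1)),\qquad uK_{12}=o(\Delta_j).$$

By (11), the second derivative of $h$ has the sign opposite to that of $c$. Hence $(\mathbf a_1+\mathbf a_2)/\sqrt2$ is asymptotically stable for (4) along a sequence of gains tending to zero.

**(ii)** Write $\phi_k[\delta]$ for the function $\phi_k$ built from $\delta$. Then $|y\phi_k[\delta]'(y)|\le C|\delta|_k\vartheta_k(y)$. This follows from the Taylor bounds in the proof of Lemma 1(a), together with $y\phi_2[\delta]'=\delta'-\delta/y$ when $k=2$ and $y\ge1$. So (C$_k$) survives small perturbations, and Theorem 1 gives reliability.

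Conversely, suppose that (C$_k$) fails. If $\phi_k'\equiv0$, then $f$ is a polynomial with bounded derivative, hence linear, and $\mathbf b\equiv0$. Otherwise fix $y^*>0$ with $\phi_k'(y^*)\ne0$, and choose $y_j\to y_\infty\in[0,\infty]$ with $y_j\phi_k'(y_j)=o(\vartheta_k(y_j))$.

There are perturbations $\delta_j$ of bounded size with $|y_j\phi_k[\delta_j]'(y_j)|\ge\vartheta_k(y_j)/C$ for large $j$:

- If $y_\infty=0$, take a fixed perturbation equal to $y^{2k-1}$ near 0.
- If $y_\infty=\infty$ and $k\ge3$, take a fixed one equal to $y^{2k-3}$ near 0.
- Otherwise take $\delta_j(y)=\delta(y/y_j)/y_j$, where $\delta$ vanishes near 0 and $\delta'(1)\ne\delta(1)$.

For any small $\varepsilon>0$ and large $j$, one of the functions $f\pm\varepsilon\delta_j$ then has $\phi_k'$ of opposite signs at $y^*$ and $y_j$. By (i), it is not reliable.

**(iii)** Let $s_2$ be symmetric with $\Pr(|s_2|=2^m)=8^{-m}$ for $m\ge1$, and the remaining mass at 0. It has unit variance and is heavy. By (7), with $u_2=\lambda^2$,

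$$d(\lambda):=T_2f'(0)=-E\{s_2^2(1-e^{-\lambda^2s_2^2/2})\}+O(\lambda^2).$$

This tends to zero with $\lambda$. It is negative for small $\lambda$, since the expectation divided by $\lambda^2$ tends to infinity.

Put

$$G(y)=E\{f(y+\lambda s_2)\}=-\frac{d}{dy}E\{e^{-(y+\lambda s_2)^2/2}\}.$$

The last expectation is at most $\exp(-\lambda^24^m/32)$ at $y=\frac34\lambda2^m$, and at least $8^{-m}/2$ at $y=\lambda2^m$. Taking $m$ large shows that $G(y')<0$ for some $y'>0$.

The function $\psi(y)=G'(0)-G(y)/y$ therefore satisfies $\psi(y')>\psi(\infty)=G'(0)$, and $G'(0)>1/2$ for small $\lambda$. So we can choose $y''>y'$ and $0<\rho<2|d(\lambda)|$ such that

$$\rho\psi(y')>|d(\lambda)|>\rho\psi(y'').\tag{16}$$

Moreover, $|\psi(y)|\le C\min(y^2,1)$ uniformly in $\lambda$. For any symmetric $s_1$ of unit variance, (6) gives on the circle $z_1^2+z_2^2=\lambda^2$

$$D_1=-E\{s_1^2\psi(z_1s_1)\}+O(z_1^2),\qquad D_2=d(z_2)+O(z_1^2),$$

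with absolute constants.

We choose sequences $\lambda_j\downarrow0$ and $2=r_0<r_1<\cdots$ recursively, and attach the index $j$ to the objects belonging to $\lambda_j$. Let $s_1$ be symmetric with $\Pr(|s_1|=r_j)=\rho_j/r_j^2$ for $j\ge1$. Put the remaining variance on $\pm2$ and the remaining mass on 0. For $\lambda=\lambda_j$ and $z_1=y/r_j$ with $y\in[y_j',y_j'']$, we then have

$$D_1=-\rho_j\psi_j(y)+O\big(y^2r_{j-1}^2/r_j^2\big)+O\Big(\sum_{l>j}\rho_l\Big).$$

Take the gains small enough that $\sum\rho_j<1$. Given $\lambda_j$, take $r_j$ so large, and the later gains so small, that $\rho_jr_j^2\ge1$, that $c<0$ on this arc, and that the errors in $D_1$ and in $D_2\approx d(\lambda_j)$ together stay below the margins in (16).

Then $s_1$ is heavy, so both ICs have order 2. The difference $D_1-D_2$ is negative at $y_j'$ and positive at $y_j''$. On the arc, rule (4) descends $H$, so by (11) it points into the arc at both ends. For every $\lambda_j$, this arc is thus a trapping set of positive length that contains none of the $\pm\mathbf a_i$. ∎
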